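# Venetian Routing Below the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Venetian Routing we are given a directed multigraph with $n$ vertices and $m$ arcs, two vertices $s$ and $t$, and a family of arc-disjoint paths. We look for an $st$-path that shares arcs with as few of them as possible. Caprara, Italiano, Mohan, Panconesi and Srinivasan approximated this problem within $O(\sqrt{m/\log n})$. We give a randomized polynomial-time algorithm with ratio $\sqrt m/2^{\Omega(\sqrt{\log m})}$. The saving over $\sqrt m$ is subpolynomial, but exceeds every power of $\log m$. The algorithm handles arbitrary disjoint arc sets with arbitrary nonnegative priorities, that is, the Minimum Label Path problem. On undirected multigraphs it achieves $\sqrt n/2^{\Omega(\sqrt{\log n})}$, improving the $O(\sqrt n)$ ratio of Hassin, Monnot and Segev. For dense directed multigraphs we add a randomized $O(\sqrt{n\log n})$-approximation.

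**Key words:** Wavelength rerouting, minimum label path, approximation algorithms, low-diameter decompositions, randomized rounding.

## 1 Introduction

A traveller wants to cross Venice by gondola. Every line sells its own day ticket, good for any number of rides, and she would like to buy few tickets. There is a simple plan. She first buys tickets for the very long lines, of which there cannot be many. She then chooses her itinerary as if each hop on any other line had to be paid for separately. Balancing the two expenses loses a factor of about the square root of the size of the network. The plan wastes most when a handful of tickets, each used over and over, would have been enough. We show how to take advantage of this repetition.

**From tickets to labels.** The traveller's problem is VENETIAN ROUTING (VR), introduced by Caprara, Italiano, Mohan, Panconesi and Srinivasan [4]. An instance has a directed multigraph $G$, a source $s$, a sink $t$, and pairwise arc-disjoint *laid-out paths*. The value of an $st$-path is the number of laid-out paths with which it shares an arc, and is to be minimized. In an optical network the laid-out paths are the connections that currently use some wavelength, and the value counts those that must be moved to admit a new one.

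Several variants are studied in [4]. In Priority VR (PVR) each laid-out path has a priority, and the total priority met is minimized. Weighted VR (WVR) takes the priority of a path to be its length. Generalized VR (GVR) allows arbitrary disjoint arc sets in place of paths. All of them are special cases of MINIMUM LABEL PATH (MLP). Here every arc carries one *label*, every label $c$ has a priority $w(c)\ge 0$, and the value of a path is the total priority of the distinct labels on it. Arcs outside the laid-out sets get a label of priority zero.

### 1.1 Our results

Let $n$ and $m$ be the numbers of vertices and arcs, and let *opt* be the optimal value. The algorithms below are randomized, run in polynomial time, and allow arbitrary nonnegative rational priorities.

**(1)** MLP on directed multigraphs can be approximated within $O\big(\sqrt m/2^{\sqrt{\log m}/35}\big)$ (Theorem 3.2). This is our main result, and it covers VR, WVR, PVR and GVR. The worst-case ratios of [4] are $O(\sqrt{m/\log n})$ for VR and GVR, $O(\sqrt m)$ for WVR, and a ratio that grows with the largest priority for PVR.

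**(2)** MLP on undirected multigraphs can be approximated within $O\big(\sqrt n/2^{\sqrt{\log n}/35}\big)$ (Theorem 3.3). The previous ratio was $O(\sqrt n)$ [9].

**(3)** MLP on directed multigraphs can be approximated within $O(\sqrt{n\log n})$ (Theorem 3.4). This simpler result complements (1) when $G$ is dense.

The idea behind (1) and (2) is as follows. Suppose an optimal path has $k$ labels. We rebuild it in rounds, each time inserting into every gap some arcs of a single label. After $O(\log k)$ rounds almost nothing is missing. A linear program describes this process, and we round it so that all gaps whose ends carry the same two labels choose from one short list. This buys roughly $k^{O(\log k)}$ labels, which is affordable up to $k=2^{\Theta(\sqrt{\log m})}$. The lists can be short only if each pair of labels has few candidate gaps, and most of the work goes into arranging this.

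### 1.2 Related work

The traveller's plan is the $O(\sqrt{m/opt})$-approximation of [4], where random sparsification is then used to reach $O(\sqrt{m/\log n})$. Hassin, Monnot and Segev [9] obtained $O(\sqrt n)$ for undirected MLP. We know of no later improvement of these two bounds in their respective parameters. Our preprocessing in Section 3.3 follows these two papers.

Red-Blue Set Cover is a special case of GVR [5]. It is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$, for any fixed $\varepsilon>0$, where $N$ is the number of sets [7]. Chlamtáč, Makarychev and Vakilian [6] approximate it within $\tilde O(N^{1/3})$. Like us, they condition on a small part of the optimal solution. Their algorithm covers the blue elements in separate batches, however, and does not apply to paths in general graphs.

We borrow several tools. The order in Section 2.1 comes from the directed low-diameter decomposition of Bernstein, Nanongkai and Wulff-Nilsen [3]. Orders of this kind were used to embed digraphs into DAGs by Assadi, Hoppenworth and Wein [1] and by Filtser [8]. The depth bound in Section 2.3 is the record-counting argument for randomized search trees [11]. Rounding from shared lists is a form of correlated sampling, as in [10]. Result (3) adapts the method of Berman et al. [2] for directed spanners.

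### 1.3 Preliminaries

Logarithms are binary. We assume that $s\ne t$, that $G$ has no loops, and that every vertex is reachable from $s$, so $n\le m+1$. The label of an arc $u$ is $\lambda(u)$, and $|c|$ is the number of arcs with label $c$. To *buy* a label is to pay its priority and treat its arcs as free from then on. A randomized $\rho$-approximation algorithm runs in polynomial time and returns a path of value at most $\rho\cdot opt$ with probability at least $1/2$. Repetition increases this probability.

An instance is *normalized* if $opt\le1$ and all priorities are at most 1. It suffices to find paths of value $O(\rho)$ in normalized instances. Indeed, the case $opt=0$ is a reachability question. Otherwise the largest priority $w^*$ on a simple optimal path satisfies $w^*\le opt\le nw^*$. Hence one of the numbers $2^jw(c)$, $0\le j\le\lceil\log n\rceil$, lies in $[opt,2\,opt)$. We try each positive candidate, divide all priorities by it, and delete the labels whose priority then exceeds 1.

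We use the following result [3, Lemma 1.2].

**Fact 1.1** *Let $H$ be a digraph with $N$ nodes and nonnegative integer arc weights $d$, and let $D$ be a positive integer. In polynomial time one can sample a set $E$ of arcs such that:*

*(i) any two nodes in the same strong component of $H-E$ are at distance at most $D$ in $H$, in both directions;*

*(ii) every arc $e$ satisfies $\Pr[e\in E]=O(d(e)\log^2N/D+N^{-10})$.*

## 2 The Structure of Good Solutions

In this section and in Sections 3.1 and 3.2 we are given a normalized directed instance and integers $g$ and $F$ such that

$$g\ge C\log^4n,\qquad F\ge g^2,\qquad |c|\le F\,w(c)\ \text{ whenever } w(c)>0. \tag{1}$$

Here $C$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ in these sections do not depend on $C$. A shortest path computation would give a solution of value at most $F$. Our target is

$$B:=F/g^2 .$$

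We assume $B<n$, since otherwise every simple path meets the target.

Call a label, and its arcs, *heavy* if its priority exceeds $1/g^2$, and *light* otherwise. Give each heavy arc length 1, and each light arc a length equal to its priority. The value of a path is at most its length.

Add dummy loops $\hat s$ at $s$ and $\hat t$ at $t$, each with a new label that counts as neither heavy nor light. Let $U$ consist of $\hat s$, $\hat t$ and the heavy arcs. For $u,v\in U$, let $\delta(u,v)$ be the distance from the head of $u$ to the tail of $v$. Then

$$\delta(u,v)\le\delta(u,p)+1+\delta(p,v)\qquad\text{for all }p\in U. \tag{2}$$

So $d(u,v):=\lceil1+\delta(u,v)\rceil$ satisfies the triangle inequality. Its finite values lie between 1 and $n$.

A *chain* is a sequence of elements of $U$ that starts with $\hat s$ and ends with $\hat t$. Its *steps* are its pairs of consecutive elements. Its *cost* is the sum of $\delta$ over its steps. Once the heavy labels of a chain are bought, the distance from $s$ to $t$ is at most the cost of the chain. By (2), dropping an inner element raises the cost by at most 1.

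Fix a simple optimal path $P$. Let $K$ consist of its heavy labels and the two dummy labels, and let $U_K$ be the set of all elements of $U$ with a label in $K$. Let $Q_0$ be the chain formed by $\hat s$, the heavy arcs of $P$ in order, and $\hat t$. These objects appear only in the analysis. Put $Z:=g^4B$.

**Lemma 2.1** *$K$ has at most $g^2-1$ heavy labels, $|U_K|\le Z$, and $Q_0$ has cost at most $B$.*

*Proof.* The first claim holds because $opt\le1$. It gives $|U_K|\le(g^2-1)F+2\le Z$. The cost of $Q_0$ is at most the total length of the light arcs of $P$. Summing over the light labels $c$ of $P$, this is at most $\sum|c|\,w(c)\le F\sum w(c)^2\le F/g^2$. □

### 2.1 Ordering the arcs

We first compute a linear order of $U$ in which some cheap chain does not travel back and forth too much.

Call two elements of $U$ *parallel* if they have the same tail and the same head. No two elements of $Q_0$ are parallel. Let $H$ have one node for each parallel class, padded with isolated nodes to a total of $n^2$. For distinct classes $u,v$ with $d(u,v)<\infty$, let $H$ have an arc $(u,v)$ of weight $d(u,v)$. By the triangle inequality, $d$ is the distance in $H$ between distinct classes.

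Let $h:=\lceil\log n\rceil$. Let $E_0$ contain all arcs of $H$, and let $E_h$ be empty. For $0<i<h$, sample $E_i$ by Fact 1.1 with $D=2^i$. For every $i$, distinct nodes $u,v$ in a strong component of $H-E_i$ satisfy $d(u,v)\le2^i$. Also, for every arc of $H$,

$$\Pr[(u,v)\in E_i]\le\beta\,d(u,v)/2^i,\qquad\text{where }\beta=O(\log^2n). \tag{3}$$

Number the strong components of $H-E_i$ in topological order, and let $\tau_i(u)$ be the number of the component containing the class of $u$. Sort $U$ lexicographically by $(\tau_h,\dots,\tau_0)$, breaking ties arbitrarily. An *$i$-cell* is a maximal subset of $U$ on which $\tau_h,\dots,\tau_i$ are constant. Cells are intervals of the order, and any two are nested or disjoint.

Suppose that $u$ and $v$ are not parallel, $d(u,v)<\infty$, and $v$ comes before $u$. For the largest $i$ with $\tau_i(u)\neq\tau_i(v)$ we have $\tau_i(v)<\tau_i(u)$. Consequently,

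$$(u,v)\in E_i,\qquad i<h,\qquad\text{and $u,v$ lie in the same $(i+1)$-cell.} \tag{4}$$

For $u\in U_K$, let $\pi(u)$ be the rank of $u$ within $U_K$ in this order. The *span* of a chain in $U_K$ is the sum of $d(u,v)+|\pi(u)-\pi(v)|$ over its steps $(u,v)$.

**Lemma 2.2** *With probability at least $9/10$, $Q_0$ has a subchain $Q_1$ of cost at most $2B$ and span $O(g^8B\log^3n)$.*

*Proof.* Call an $i$-cell $X$ *crowded* if $|X\cap U_K|>g^42^i$. Let $X_1,X_2,\dots$ be the distinct inclusion-maximal crowded cells, where $X_j$ is crowded as an $i_j$-cell. They are disjoint, so $\sum_j2^{i_j}\le Z/g^4=B$.

Walk along $Q_0$. On reaching an element of some $X_j$ that is not the last element of $Q_0$ in $X_j$, jump directly to that last element. Let $Q_1$ be the resulting chain. It has at most one jump in each $X_j$. Each of its other steps is a step of $Q_0$ whose ends lie in no common crowded cell.

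The sum of $d$ over the jumps is at most $B$. Hence $Q_1$ has cost at most $2B$. Since $d\le\delta+2$, the sum of $d$ over the steps of $Q_0$ is at most $B+2Z$, and over the steps of $Q_1$ it is at most $2B+2Z$.

Next consider the steps of $Q_1$ on which $\pi$ decreases. A jump in $X_j$ decreases it by at most $|X_j\cap U_K|$, so the jumps contribute at most $Z$ in all. By (4), any other step $(u,v)$ decreases it by at most

$$\sum_{i<h}\mathbf 1[(u,v)\in E_i]\;g^42^{i+1}.$$

Sum this expression over all steps of the fixed chain $Q_0$. By (3), the sum has expectation at most $2g^4h\beta(B+2Z)=O(g^8B\log^3n)$. With probability at least $9/10$ it is at most ten times this bound. Finally, the total increase of $\pi$ along $Q_1$ exceeds the total decrease by at most $Z$. □

### 2.2 Few candidate gaps

Give every heavy arc $u$ an independent *height* $r(u)=2^j$. Here $j$ is the number of heads before the first tail in a sequence of fair coin tosses, capped at $h$. Then

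$$\Pr[r(u)\ge y]\le\frac1y\quad(y>0),\qquad \Pr[r(u)\ge y]\ge\frac1{2y}\quad(1\le y\le n). \tag{5}$$

Put $r(\hat s)=r(\hat t)=\infty$.

A *link* is an ordered pair $(u,v)$ of distinct elements of $U$ with $u\ne\hat t$, $v\ne\hat s$ and $\delta(u,v)<\infty$. Its *type* is $(\lambda(u),\lambda(v))$. Restrict the order of Section 2.1 to the elements labelled $\lambda(u)$ or $\lambda(v)$, and let $\mathrm{sep}(u,v)$ be the absolute difference of the ranks of $u$ and $v$ there. Thus $1\le\mathrm{sep}(u,v)\le2F$. The link is *close* if

$$M(u,v):=d(u,v)+\mathrm{sep}(u,v)\le g^{11}\min\{r(u),r(v)\}.$$

The *load* of a type is the sum of $\delta$ over the close links of that type. A link is *admissible* if it is close and its type has load at most $g^{29}B$. Admissibility can be tested without knowing $P$. By definition, for every type $(a,b)$,

$$\sum_{e\text{ admissible, of type }(a,b)}\delta(e)\le g^{29}B. \tag{6}$$

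**Lemma 2.3** *For any fixed order, with probability at least $9/10$ every close link with both ends in $U_K$ is admissible.*

*Proof.* We bound the expected load of a type $(a,b)\in K\times K$.

Suppose both labels are heavy. By (5) and independence, a link $(u,v)$ contributes at most $M\cdot(g^{11}/M)^2\le g^{22}/\mathrm{sep}(u,v)$ in expectation, where $M=M(u,v)$. There are at most $F$ choices of $u$. For each of them, at most two choices of $v$ give any one value of sep. The expected load is therefore at most $2g^{22}F(1+\ln 2F)$.

If exactly one label is a dummy, there are at most $F$ links, each contributing at most $M\cdot g^{11}/M=g^{11}$. If both are dummies, the only possible link is $(\hat s,\hat t)$, and $\delta(\hat s,\hat t)\le B+Z$ by Lemma 2.1 and (2).

In all cases the expected load is $O(g^{24}B\log F)$. There are at most $4g^4$ types in $K\times K$. By Markov's inequality, the probability that one of them has load above $g^{29}B$ is $O((\log F)/g)$. As $F<ng^2$, this is at most $1/10$ when $C$ is large. □

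So admissible links are few in the sense of (6). We now check that enough links are close.

**Lemma 2.4** *Fix an order for which the chain $Q_1$ of Lemma 2.2 exists. With probability at least $9/10$ over the heights, $Q_1$ has a subchain $Q_2$ of cost at most $3B$ with the following property. If $u$ precedes $v$ in $Q_2$, and no element of $Q_2$ strictly between them has label $\lambda(u)$ or $\lambda(v)$, then $(u,v)$ is a close link.*

*Proof.* For $v$ in $Q_1$, let $\xi(v)$ be the part of the span of $Q_1$ contributed by the steps up to $v$. Let $Y:=\xi(\hat t)$. On $U_K$ we have $\mathrm{sep}(u,v)\le|\pi(u)-\pi(v)|$. Hence, by the triangle inequality,

$$M(u,v)\le\xi(v)-\xi(u)\qquad\text{whenever $u$ precedes $v$ in $Q_1$.} \tag{7}$$

For each heavy label $c\in K$, form the list consisting of $\hat s$, the elements of $Q_1$ labelled $c$ in order, and $\hat t$. Let $\kappa:=12\ln n$. We claim that, with probability at least $9/10$, any $q\ge 1$ consecutive heavy arcs of any list include one of height at least $q/\kappa$. This is trivial for $q\le\kappa$. For larger $q$, a given block fails with probability at most $(1-\kappa/(2q))^q\le n^{-6}$, by (5). There are at most $n^2$ blocks, because $P$ is simple. The claim follows, and we assume that its conclusion holds.

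Prune each list as follows. While some heavy arc $p$ has a neighbour $p'$ on the current list with $|\xi(p)-\xi(p')|>g^{11}r(p)$, remove $p$. Let $Q_2$ consist of the elements of $Q_1$ that survive.

Let $u,v$ be consecutive on a final list, and suppose that $q\ge1$ arcs of this list were removed between them. One of these, say $p$, has $r(p)\ge q/\kappa$. When $p$ was removed, its neighbours lay between $u$ and $v$ inclusive. Thus $\xi(v)-\xi(u)>g^{11}q/\kappa$. Summing over the final list shows that it lost at most $\kappa Y/g^{11}$ arcs. All lists together lost at most

$$g^2\kappa Y/g^{11}=O(B\log^4n/g)$$

arcs, which is at most $B$ by (1). So $Q_2$ has cost at most $3B$.

Now take $u,v$ as in the statement. If $u$ is heavy, its successor on its final list is $v$ or comes after $v$ in $Q_2$. Since $u$ survived, $\xi(v)-\xi(u)\le g^{11}r(u)$. This also holds for $u=\hat s$. Symmetrically, $\xi(v)-\xi(u)\le g^{11}r(v)$. By (7), $(u,v)$ is a close link. □

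### 2.3 Rebuilding the path in few rounds

To *split* a step of a chain with a heavy label $c$ is to insert a nonempty sequence of arcs labelled $c$ between its ends. A *refinement of depth $T$* is a sequence of chains $R_0=(\hat s,\hat t),R_1,\dots,R_T$, none with a repeated element, in which $R_{i+1}$ arises from $R_i$ by splitting some steps. Different steps may use different labels. A step that is left unsplit in one round is never split later. From now on,

$$T:=\lceil14\log g\rceil .$$

**Theorem 2.1** *With probability at least $7/10$ over the order and the heights, there is a refinement of depth $T$ within $U_K$ in which every split step is admissible and $R_T$ has cost at most $4B$.*

*Proof.* With probability at least $7/10$ the conclusions of Lemmas 2.2, 2.3 and 2.4 all hold. Assume that they do.

Rank the heavy labels of $K$ by a uniformly random permutation. Given $R_i$, consider each step $(u,v)$ that has elements of $Q_2$ strictly between its ends. Take the best-ranked label among these elements, and insert all of them that carry this label. This defines $R_{i+1}$.

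By induction on $i$, no element of $Q_2$ strictly inside a step $(u,v)$ of $R_i$ has label $\lambda(u)$ or $\lambda(v)$. Every step is therefore close by Lemma 2.4, and admissible by Lemma 2.3.

It remains to count the elements of $Q_2$ missing from $R_T$. Fix a heavy arc $p$ of $Q_2$. Scan the heavy arcs of $Q_2$ starting at $p$, once to the left and once to the right. A label is a *record* of a scan if, on first appearing, it outranks all labels seen earlier in that scan. If a scan meets $j$ distinct labels, the $i$-th of them is a record with probability $1/i$, and these events are independent. So the number $X$ of records satisfies

$$\mathrm E[2^X]=\prod_{i=1}^j(1+1/i)=j+1\le g^2 .$$

Suppose $p$ is missing from $R_T$. Then the steps of $R_0,\dots,R_{T-1}$ enclosing $p$ were split with $T$ distinct labels. Each of these is the best-ranked label on a stretch of $Q_2$ containing $p$, so it is a record of one of the two scans. One scan thus has at least $T/2$ records. By Markov's inequality this has probability at most $2g^22^{-T/2}\le2g^{-5}$.

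The expected number of missing elements is at most $2Z/g^5\le B$. Fix a ranking for which at most $B$ are missing. By (2), $R_T$ has cost at most $4B$. □

## 3 Approximation Algorithms

Our basic algorithm, called $\mathcal A$, has four stages. It samples the order and the heights of Section 2. It solves a linear program whose solutions are fractional refinements. It buys a random set of labels guided by that solution. Finally, it computes a shortest path.

### 3.1 A linear program for refinements

All variables are nonnegative.

- For each link $e$ and $0\le i\le T$ there are variables $y_i(e)$ and $z_i(e)$. The first says that $e$ first appears as a step in $R_i$. The second says that, in addition, $e$ is never split.

- For each admissible link $e=(u,v)$, heavy label $c$ and $i<T$, there is a flow $\phi_{i,e,c}$ from $u$ to $v$, whose value is denoted by $f_i(e,c)$. The nodes of its network are $u$, $v$ and the arcs labelled $c$. The arcs of the network are the links among these nodes, except for $e$ itself and those entering $u$ or leaving $v$. We put $f_i(e,c)=0$ if $e$ is not admissible or $i=T$.

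- For each type $(a,b)$ and heavy label $c$ there is a variable $x(a,b,c)$. It says that all three labels are in $K$.

The program minimizes $\sum_{i,e}\delta(e)z_i(e)$, subject to flow conservation and

$$y_0(\hat s,\hat t)=1,\qquad y_0(e)=0\ \text{ for all other }e, \tag{8}$$

$$y_i(e)=z_i(e)+\sum_cf_i(e,c)\qquad(0\le i\le T), \tag{9}$$

$$y_{i+1}(e')=\sum_{e,c}\phi_{i,e,c}(e')\qquad(0\le i<T), \tag{10}$$

$$f_i(e,c)\le x(a,b,c)\qquad\text{for all $i,c$ and all $e$ of type }(a,b), \tag{11}$$

$$\sum_{a,b,c}x(a,b,c)\le8g^6. \tag{12}$$

The numbers of variables and constraints are polynomial in $m$ and $T$. If the program is infeasible, $\mathcal A$ returns an arbitrary $st$-path.

**Lemma 3.1** *If the refinement of Theorem 2.1 exists, the program has a solution of value at most $4B$.*

*Proof.* Give $y$, $z$ and $x$ the $0/1$ values described above. Whenever a step $e$ of $R_i$ is split with label $c$, let $\phi_{i,e,c}$ send one unit along the inserted sequence. All other flows are zero. Constraints (8)–(10) restate the definition of a refinement. Constraint (11) holds because all labels used are in $K$. Constraint (12) holds because $|K|^3\le(g^2+1)^3\le8g^6$. The objective value is the cost of $R_T$. □

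### 3.2 Rounding from shared lists

Take an optimal solution. Put $x(a,b):=\sum_cx(a,b,c)$ and $\Lambda:=g^{36}$. The algorithm builds sets of types $\Pi_0,\dots,\Pi_T$, where $\Pi_0$ contains only the type of $(\hat s,\hat t)$.

In round $i=0,\dots,T-1$ it considers each $(a,b)\in\Pi_i$ with $x(a,b)>0$. For this type it draws a fresh list of $\Lambda$ independent labels, each equal to $c$ with probability $x(a,b,c)/x(a,b)$. For every $c$ on the list, it puts $(a,c)$, $(c,c)$ and $(c,b)$ into $\Pi_{i+1}$.

At the end $\mathcal A$ buys all labels drawn, resets the lengths of their arcs to zero, and returns a shortest $st$-path. Since $|\Pi_i|\le(3\Lambda)^i$ and $T\le15\log g$, the number of draws is at most

$$(3\Lambda)^T\le g^{37T}\le2^{555\log^2g}. \tag{13}$$

**Lemma 3.2** *If the program has value at most $4B$, the expected length of the path returned is at most $5B$.*

*Proof.* We construct a random chain of expected cost at most $5B$, all of whose heavy labels are bought. The construction is used only in the analysis.

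It works with *tokens*. A token of generation $i$ is a copy of a link whose type is in $\Pi_i$. Generation 0 has the single token $(\hat s,\hat t)$. A token $e$ of generation $i$ and type $(a,b)$ acts as follows, using its own random coins.

1. With probability $z_i(e)/y_i(e)$ it *stops*.
2. Otherwise it reads the list drawn for $(a,b)$ in round $i$, and accepts each entry $c$ with probability $f_i(e,c)/x(a,b,c)$. This is at most 1 by (11). If no entry is accepted, the token *fails*.
3. If $c$ is the first entry accepted, the token picks a path from a decomposition of $\phi_{i,e,c}$ into paths and cycles, with probability proportional to its flow. The token is replaced by the links of this path, which become tokens of generation $i+1$. Their types are in $\Pi_{i+1}$.

Every token of generation $T$ stops. The stopped and failed tokens, read in order, are the steps of a chain whose heavy labels have all been bought.

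Condition on everything that happened before round $i$, and consider a token $e$ of generation $i$ and type $(a,b)$. Let $f:=\sum_cf_i(e,c)$. If $f=0$ the token stops, so suppose $f>0$. By (11), $\theta:=f/x(a,b)$ lies in $(0,1]$. The list is fresh. Hence each entry, independently of the others, equals $c$ and is accepted with probability $f_i(e,c)/x(a,b)$. It follows that the token fails with probability $(f/y_i(e))(1-\theta)^\Lambda$, and that it selects $c$ with probability at most $f_i(e,c)/y_i(e)$.

Given that it selects $c$, it produces a link $e'$ with probability at most $\phi_{i,e,c}(e')/f_i(e,c)$. By (8), (10) and induction, the expected number of copies of any link $e$ in generation $i$ is at most $y_i(e)$. In particular, a token with $y_i(e)=0$ never occurs.

The stopped tokens therefore have expected total cost at most $\sum_{i,e}\delta(e)z_i(e)\le4B$. The expected number of copies of $e$ that fail in generation $i$ is at most

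$$f(1-\theta)^\Lambda\le x(a,b)\,\theta\exp(-\theta\Lambda)\le x(a,b)/\Lambda .$$

Only admissible links can fail. By (6) and (12), the failed tokens have expected total cost at most

$$\frac T\Lambda\sum_{a,b}x(a,b)\,g^{29}B\le\frac{8TB}{g}\le B. \qquad\square$$

**Theorem 3.1** *On a normalized directed instance satisfying (1), Algorithm $\mathcal A$ runs in time polynomial in the input size and in $2^{\log^2g}$. With probability at least $1/2$ it returns a path of value at most $50F/g^2+2^{555\log^2g}$.*

*Proof.* The running time follows from (13) and the size of the program. By Theorem 2.1 and Lemma 3.1, the program has value at most $4B$ with probability at least $7/10$. Given this, Lemma 3.2 and Markov's inequality show that the path has length at most $50B$ with probability at least $9/10$. Its value is at most its length plus the priorities of the labels bought. Each of these priorities is at most 1, so (13) completes the proof. □

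### 3.3 Below the square root

We now remove assumption (1). Let $\nu:=m$ for directed instances and $\nu:=n$ for undirected ones, and put

$$g:=\big\lfloor2^{\sqrt{\log\nu}/35}\big\rfloor,\qquad F:=g\lceil\sqrt\nu\,\rceil .$$

In both cases $n\le\nu+1$. Hence $g\ge C\log^4n$ and $F\ge g^2$ once $\nu$ exceeds an absolute constant. Below that constant, any simple path in a normalized instance has value $O(1)$. Moreover,

$$2^{555\log^2g}\le\nu^{555/1225}\le\nu^{0.46}=O(\sqrt\nu/g).$$

So as soon as the last condition of (1) holds, $\mathcal A$ finds a path of value $O(\sqrt\nu/g)$ in polynomial time.

**Theorem 3.2** *MLP on directed multigraphs has a randomized $O\big(\sqrt m/2^{\sqrt{\log m}/35}\big)$-approximation algorithm. In particular, so do VR, WVR, PVR and GVR.*

*Proof.* Normalize the instance. Buy every label with $|c|>Fw(c)$, and reset its priority to zero. This costs at most $\sum_c|c|/F=m/F\le\sqrt m/g$. The new instance is normalized and satisfies (1). Apply Theorem 3.1 to it. □

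**Theorem 3.3** *MLP on undirected multigraphs has a randomized $O\big(\sqrt n/2^{\sqrt{\log n}/35}\big)$-approximation algorithm.*

*Proof.* Normalize the instance. Let $G_0$ be the spanning subgraph formed by the edges whose current priority is zero. The *rank* of a label is the amount by which adding its edges to $G_0$ lowers the number of components.

While some label $c$ of positive priority has rank above $Fw(c)/2$, buy it, reset its priority to zero, and update $G_0$. The ranks at the times of purchase add up to less than $n$. So these purchases cost at most $2n/F\le2\sqrt n/g$.

For each remaining label of positive priority, keep only a minimal set of its edges that merges the same components of $G_0$. The size of this set is the rank of the label. The ends of a discarded edge are still joined by kept edges of the same label and edges of $G_0$. Hence the optimum does not increase.

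Replace each remaining edge by two opposite arcs with its label. The resulting directed instance is normalized and satisfies (1). Apply Theorem 3.1 to it. □

### 3.4 Dense directed multigraphs

Merging components has no counterpart in digraphs. There the sampling method of [2] gives a bound in terms of $n$.

**Theorem 3.4** *MLP on directed multigraphs has a randomized $O(\sqrt{n\log n})$-approximation algorithm.*

*Proof.* Normalize the instance. Put $q:=\lceil\sqrt{n/\log n}\,\rceil$ and $\gamma:=2q\ln(n+1)+2$. A *bottleneck* is a pair $(A,A')$ of vertex sets, each of size at most $q$, such that every $st$-path has an arc from $A$ to $A'$. There are at most $(n+1)^{2q}$ bottlenecks. Let $L(A,A')$ be the set of labels on arcs from $A$ to $A'$. Consider the polytope

$$0\le x_c\le2,\qquad\sum_cw(c)x_c\le2,\qquad\sum_{c\in L(A,A')}x_c\ge1\ \text{ for every bottleneck }(A,A').$$

It contains a cube of side $1/m$ with a corner at the indicator vector of the labels of an optimal path.

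Let $x$ satisfy the first two groups of constraints. Form a set $S$ by picking each label $c$ independently with probability $\min\{1,\gamma x_c\}$. With probability at least $1-1/4-\exp(-2)>1/2$, two things happen. The total priority of $S$ is at most $8\gamma$, and $S$ meets $L(A,A')$ for every bottleneck whose constraint holds at $x$. Assume both.

Give length 0 to arcs with labels in $S$, and length 1 to all others. Let $V_j$ be the set of vertices at distance $j$ from $s$, and let $t\in V_D$. If $D\le2n/q$, a shortest path has value at most $8\gamma+2n/q=O(\sqrt{n\log n})$.

Suppose $D>2n/q$. Fewer than $n/q$ layers have more than $q$ vertices. So for some $j<D$, both $V_j$ and $V_{j+1}$ have at most $q$ vertices. Distances rise by at most 1 along an arc, so $(V_j,V_{j+1})$ is a bottleneck. No arc from $V_j$ to $V_{j+1}$ has its label in $S$. Hence $x$ violates the constraint of this bottleneck.

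Both outcomes can be recognized. Thus, after an expected number of at most two trials, we have either the desired path or a violated constraint. Use this procedure as the separation oracle of the ellipsoid method. Since the polytope contains the cube above, the oracle can return violated constraints only polynomially often. The path is therefore found in expected polynomial time, and Markov's inequality gives a polynomial cutoff. □

### 3.5 Limits of the method

Our algorithms do not lower the exponent $1/2$. The improvements in Theorems 3.2 and 3.3 are asymptotic, and we have not optimized the constants.

The saving is limited by (13). There are $\Theta(\log g)$ rounds, each multiplying the number of types by $g^{\Theta(1)}$, and the product must stay below $\sqrt m$. A rounding that achieved the guarantee of Lemma 3.2 in polynomial time with only $g^{O(1)}$ labels would give ratio $O(m^{1/2-\varepsilon})$ for some fixed $\varepsilon>0$. Whether VR admits such a ratio remains open.
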